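# A direct proof of value periodicity for utilisation scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glaubius, Tidwell, Gill and Smart model the scheduling of non-preemptive threads as a discounted Markov decision process, and prove that its optimal value function is periodic along the target utilisation ray. This paper proves their theorem, in full, by one change of variables. The proof uses no induction, Bellman equation or convergence theorem. We also examine their informal argument that expanding state policy iteration (ESPI) terminates, and show that the algorithm as printed can cycle under its stated hypotheses. For rational targets and bounded run-times, our change of variables leads to a repair: an explicit finite model whose solution is exactly optimal, at each of its states, for the infinite problem.

**Keywords:** Markov decision processes; policy iteration; scheduling; state space reduction.

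## 1 Introduction

A scheduler that aims to give each thread a fixed share of a resource can base its decisions on how much time each thread has received. These totals grow without bound, so the decision problem has infinitely many states. Theorem 1 of Glaubius et al. (2009), the only theorem of that paper, says that shifting a state by a whole number of periods along the target ray leaves its optimal value unchanged. It justifies their wrapped state model, on which their algorithm ESPI operates.

### 1.1 Limitations of existing approaches

The published proof first shows that the penalty and the expected reward are periodic. It then shows by induction that every value iterate is periodic, and finally relies on convergence of the iterates to the optimal value. The convergence result quoted there is for bounded rewards, whereas the rewards of this model are unbounded. The gap can be closed, but only with a further estimate or a stronger theorem from dynamic programming.

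### 1.2 Solution approach

We describe a policy by what it does after each possible amount of *additional* work. In these coordinates neither the set of policies nor the random process they generate depends on the starting state. That state survives only in the reward, and only through its deviation from the target.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the proof of the theorem. Section 5, on which that proof does not depend, applies the same formula to the termination of ESPI. Sections 6 and 7 discuss the scope of the results and the remaining questions.

## 2 Related work

### 2.1 Symmetry and model reduction

Periodicity is an instance of value equivalence under symmetry, homomorphism or bisimulation (Zinkevich and Balch, 2001; Ravindran and Barto, 2001; Givan et al., 2003). The usual proof, still used in recent work (Rezaei-Shoshtari et al., 2022), is an induction on value iterates. One can instead appeal to uniqueness of the solution of the Bellman equation. With unbounded rewards, that requires a suitable function space and a proof that the optimal value lies in it.

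The idea closest to ours is to carry a policy from one state to another along a symmetry. This idea is folklore and we do not claim it; Maidens et al. (2018, Theorem 4) give a finite-horizon version for group actions. Translation along the target ray is not a bijection of the present state space. Our coordinates avoid that obstacle, and leave no equivalence of two processes to verify, because there is only one process.

### 2.2 Scheduling techniques

The wrapped model is due to Glaubius et al. (2008). Glaubius et al. (2010) bound the change in optimal value caused by one decision, and note that an optimal policy can be estimated from a finite approximation. Section 5 obtains an exact finite model by a sample path comparison, a standard method in queueing control (Liu et al., 1995). We have not been able to consult the dissertation of Glaubius (2009), which treats the same problem, and claim no priority over it.

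## 3 Scheduling model

### 3.1 Utilisation states

Let $A=\{1,\dots,n\}$ be the set of threads. The target $u$ satisfies $0<u_a<1$ and $\sum_a u_a=1$. A state $x\in\mathbb Z_+^n$ lists the time that each thread has received. Running thread $a$ adds $\theta\Delta_a$ to the state, where $\Delta_a$ is the $a$th unit vector and $\theta$ is a fresh sample from a fixed distribution $P_a$ on $\{1,\dots,\beta\}$. A *period* is a positive integer $k$ with $ku\in\mathbb Z_+^n$.

The *deviation* and the *penalty* of a state are

$$d(x)=x-\|x\|_1u,\qquad r(x)=-\|d(x)\|_1 .$$

Since $\|x\|_1=\sum_a x_a$ on $\mathbb Z_+^n$, we have $d(x+z)=d(x)+d(z)$. Also $d(ku)=0$ for any period $k$.

### 3.2 Policies and values

For a discount factor $\gamma\in[0,1)$ and a policy $\pi:\mathbb Z_+^n\to A$, put

$$V^\pi(x)=E\Big\{\sum_{t\ge0}\gamma^t r(x_{t+1})\ \Big|\ x_0=x\Big\},\qquad V^*(x)=\sup_\pi V^\pi(x).$$

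Glaubius et al. write $R(x_t,\pi(x_t))$, the conditional mean of $r(x_{t+1})$, in place of $r(x_{t+1})$. All terms are non-positive, so the two definitions agree.

## 4 Wrapped state model

**Theorem 1:** *If $d(x)=d(y)$, then $V^*(x)=V^*(y)$. In particular, $V^*(x)=V^*(x+\lambda ku)$ for every state $x$, period $k$ and integer $\lambda\ge0$.*

*Proof:* Write the state reached from $x$ after $t$ decisions as $x+z_t$. A policy $\pi$ acts through the rule $\sigma(z)=\pi(x+z)$, and every map $\sigma:\mathbb Z_+^n\to A$ arises in this way. The process $z_t$ starts at $0$ and moves by running thread $\sigma(z_t)$, so its law depends on $\sigma$ alone. Hence

$$V^*(x)=\sup_\sigma E_\sigma\Big\{-\sum_{t\ge0}\gamma^t\,\|d(x)+d(z_{t+1})\|_1\Big\}.\tag{1}$$

The right side involves $x$ only through $d(x)$, and $d(x+\lambda ku)=d(x)$. ∎

The corresponding statement about decisions follows at once. The value of running $a$ and then collecting $V$ is

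$$(\Gamma_aV)(x)=\sum_\theta P_a(\theta)\big[r(x+\theta\Delta_a)+\gamma V(x+\theta\Delta_a)\big].$$

By Theorem 1, $(\Gamma_aV^*)(x)$ depends only on $a$ and $d(x)$. The set of maximising actions is therefore periodic too.

## 5 Policy iteration

In this section $u$ is rational and $k$ is the least period. If $d(x)=d(y)$, then $x-y=mu$ for an integer $m$, and the integers $m$ that make $mu$ integral are the multiples of $k$. So the wrapped states of Glaubius et al., which are the classes modulo $ku$, correspond exactly to deviations. From now on we identify states with equal deviation.

We use two standard facts about discounted Markov decision processes (MDPs) with finitely many actions.

- **(F1)** With countably many states and non-positive rewards, $V^*=\max_a\Gamma_aV^*$ (Strauch, 1966; Puterman, 1994, Chapter 7).
- **(F2)** With finitely many states, $V=\max_a\Gamma_aV$ has a unique solution. If a policy $\pi$ is changed at some states $x$ to actions $a$ with $(\Gamma_aV^\pi)(x)>V^\pi(x)$, its value rises at those states and falls nowhere (Puterman, 1994, Chapter 6).

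### 5.1 Expanding state policy iteration

ESPI takes a finite initial set $X_I$ and a default policy $\pi_0$. Iteration $t$ has three steps:

1. Find the set $X_t$ reachable from $X_I$ under $\pi_t$. Enlarge it to $Y_t$ by allowing one arbitrary action followed by $\pi_t$.
2. Evaluate $V^{\pi_t}$ on $Y_t$.
3. Let $\pi_{t+1}$ maximise $\Gamma_aV^{\pi_t}$ on $X_t$ and equal $\pi_0$ elsewhere. Stop if no action on $X_t$ has changed.

Let $U_\pi$ be the set of states at which one step of $\pi$ can increase $\|d\|_1$. Assuming that $U_{\pi_0}$ is finite, Glaubius et al. argue informally that ESPI stops at a locally optimal policy. Their argument needs values to improve monotonically, but step 3 discards earlier improvements outside $X_t$.

**Proposition 1:** *For every $\gamma\in(0,1)$ there is a two-thread instance, with $X_I=\{0\}$ and $U_{\pi_0}$ finite, on which ESPI never stops.*

*Proof:* Take $u=(1/2,1/2)$ and let both run-times equal $1$. The wrapped state is $j=x_1-x_2$, the penalty is $-|j|$, and the actions move $j$ to $j\pm1$. Define three policies that move towards $0$ except as follows:

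- $\pi_0$: $0\to1$, $1\to2$, $2\to3$ and $-1\to-2$;
- $\pi_1$: $0\to-1$ and $-1\to-2$;
- $\pi_2$: $0\to1$, $1\to2$ and $2\to3$.

Then $U_{\pi_0}$ has four elements, $X_0=X_2=\{0,1,2,3\}$ and $X_1=\{0,-1,-2\}$.

Step 3 selects the neighbour whose ensuing sequence of costs $|j|$ has the smaller discounted sum. The table lists every comparison; a bar marks a block repeated forever.

| Policy | State | Chosen neighbour: costs | Other neighbour: costs |
|---|---|---|---|
| $\pi_0$ | $0$ | $-1$: $\overline{1,2}$ | $1$: $1,\overline{2,3}$ |
| $\pi_2$ | $0$ | $-1$: $1,0,1,\overline{2,3}$ | $1$: $1,\overline{2,3}$ |
| $\pi_0,\pi_2$ | $1$ | $0$: $0,1,\overline{2,3}$ | $2$: $\overline{2,3}$ |
| $\pi_0,\pi_2$ | $2$ | $1$: $1,\overline{2,3}$ | $3$: $\overline{3,2}$ |
| $\pi_0,\pi_2$ | $3$ | $2$: $\overline{2,3}$ | $4$: $4,\overline{3,2}$ |
| $\pi_1$ | $0$ | $1$: $1,0,\overline{1,2}$ | $-1$: $\overline{1,2}$ |
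| $\pi_1$ | $-1$ | $0$: $0,\overline{1,2}$ | $-2$: $\overline{2,1}$ |
| $\pi_1$ | $-2$ | $-1$: $\overline{1,2}$ | $-3$: $3,\overline{2,1}$ |

In each row the chosen sequence is no larger term by term, and is smaller in some term. After the reset to $\pi_0$ outside $X_t$, the successive policies are therefore $\pi_0,\pi_1,\pi_2,\pi_1,\pi_2,\dots$. ∎

Stopping at the first repeated policy would not help, since neither $\pi_1$ nor $\pi_2$ is locally optimal.

### 5.2 State bound

The repair is to forbid running a thread that is far ahead of its share. For $M\ge0$, define

$$A_M(x)=\{a:d_a(x)\le M\},\qquad F_M=\{x:d_a(x)\le M+\beta\text{ for all }a\}.$$

**Lemma 1:** *Each $A_M(x)$ is non-empty, and $F_M$ is finite and closed under the actions in $A_M$. If $U_\pi$ is finite, then for large enough $M$ we have $\pi(x)\in A_M(x)$ for all $x$.*

*Proof:* The coordinates of $d(x)$ sum to zero. So one of them is non-positive, and an upper bound on all of them confines $d(x)$ to a bounded subset of $k^{-1}\mathbb Z^n$. Running $a$ raises $d_a$ by less than $\beta$ and lowers the other coordinates, which gives closure.

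Next, $\|d\|_1$ is twice the total size of the negative coordinates. If $d_a(x)>0$, some other coordinate is negative, so running $a$ increases $\|d\|_1$. Thus $d_{\pi(x)}(x)>0$ only on the finite set $U_\pi$, and it suffices to take $M$ above these finitely many values. ∎

### 5.3 Action elimination

Equation (1) shows that the restriction costs nothing once $M$ is large. Let $\mu=\min_a u_a$, choose an integer $T\ge1$ with $\gamma^T\le\mu/2$, and put

$$M_0=(n-1)\beta T .$$

**Theorem 2:** *If $d_a(x)>M_0$ and $b$ minimises $d_b(x)$, then $(\Gamma_aV^*)(x)<(\Gamma_bV^*)(x)$.*

*Proof:* By (1),

$$W(y):=r(y)+\gamma V^*(y)=\sup_\sigma E_\sigma\Big\{\sum_{t\ge0}\gamma^t r(y+z_t)\Big\}.$$

This is finite, since one decision changes $r$ by at most $2\beta$. As $(\Gamma_aV^*)(x)$ is an average of the numbers $W(x+\theta\Delta_a)$, and likewise for $b$, it suffices to prove that $W(x+\theta\Delta_a)<W(x+\theta'\Delta_b)$ for all $\theta,\theta'\in\{1,\dots,\beta\}$.

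Fix $\sigma$ and a path $(z_t)$, and let

$$D_t=\|d(x+z_t+\theta\Delta_a)\|_1-\|d(x+z_t+\theta'\Delta_b)\|_1 .$$

The two deviations differ by $\theta(\Delta_a-u)-\theta'(\Delta_b-u)$, so $D_t\ge-2(\theta+\theta')$ for all $t$.

Because the coordinates of $d(x)$ sum to zero, $d_a(x)>\beta T$ and $d_b(x)<-\beta T$. A decision moves each coordinate by less than $\beta$. Hence for $t<T$ both deviations are positive in coordinate $a$ and negative in coordinate $b$. These two coordinates contribute exactly

$$\theta(1-u_a+u_b)+\theta'(1+u_a-u_b)$$

to $D_t$, and the others contribute at least $-(\theta+\theta')(1-u_a-u_b)$. Adding gives $D_t\ge2\theta u_b+2\theta'u_a\ge2\mu(\theta+\theta')$ for $t<T$. Therefore

$$\sum_{t\ge0}\gamma^tD_t\ \ge\ 2(\theta+\theta')\,\frac{\mu(1-\gamma^T)-\gamma^T}{1-\gamma}\ \ge\ \frac{(\theta+\theta')\,\mu(1-\mu)}{1-\gamma}\ >\ 0 .$$

This gap is independent of the path and of $\sigma$, so it survives the expectation and the supremum. ∎

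### 5.4 Policy improvement

Given finite $X_I$ and $U_{\pi_0}$, use Lemma 1 to choose $M\ge M_0$ such that $X_I\subseteq F_M$ and $\pi_0(x)\in A_M(x)$ for all $x$. *Restricted ESPI* replaces step 3 with the following.

3′. At each $x\in X_t$ where some $a\in A_M(x)$ has $(\Gamma_aV^{\pi_t})(x)>V^{\pi_t}(x)$, switch to a best such action. Keep $\pi_t$ everywhere else. Stop if nothing has changed.

**Theorem 3:** *Restricted ESPI examines finitely many states and stops after finitely many iterations. No action in $A_M$ improves the final policy at a state it reaches from $X_I$. If the initial set is enlarged to $F_M$, the final policy attains $V^*$ throughout $F_M$, and no action at all improves it there.*

*Proof:* Every $\pi_t$ uses only actions in $A_M$, so Lemma 1 gives $X_t\subseteq F_M$. An arbitrary action leads from $F_M$ into $F_{M+\beta}$, which is also closed under $\pi_t$, so $Y_t\subseteq F_{M+\beta}$.

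All changes take place in the finite MDP with states $F_M$ and action sets $A_M(x)$. By (F2), each change raises the value somewhere in that MDP and lowers it nowhere. No policy can recur, so the algorithm stops. The second assertion is the stopping condition.

If $X_I=F_M$, the value of the final policy $\pi$ satisfies

$$V(x)=\max_{a\in A_M(x)}(\Gamma_aV)(x)\qquad(x\in F_M).$$

By (F1) and Theorem 2, so does $V^*$. Uniqueness in (F2) gives $V^\pi=V^*$ on $F_M$. On that set, $\Gamma_aV^\pi\le\Gamma_aV^*\le V^*=V^\pi$ for every action $a$. ∎

## 6 Discussion

*Generality:* The proof of Theorem 1 does not use the bound on run-times, the choice of norm or the existence of an optimal policy. It applies to any non-positive penalty that is a function of $d$, with the value $-\infty$ allowed. It also covers randomised and history-dependent policies, by letting $\sigma$ be such a rule for the process $z_t$.

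*Termination:* Theorem 3 concerns a modified algorithm. Proposition 1 shows that the printed algorithm needs either a modification or a stronger hypothesis. With $X_I=F_M$, restricted ESPI is ordinary policy iteration on a finite MDP, so global optimality comes at the price of examining all of $F_M$. We have not tried to minimise $M_0$.

## 7 Conclusions and future work

Measuring utilisation from the starting state reduces the periodicity theorem to the single identity (1). For rational targets and bounded run-times, the same identity shows that an optimal action never serves a thread more than $M_0$ ahead of its share, which makes the infinite problem exactly solvable.

We leave two questions open. The default policy in Proposition 1 is deliberately poor, and we do not know whether the printed ESPI always stops when its default is the greedy policy. Nor have we determined whether retaining earlier improvements, without restricting the actions, is enough to ensure termination.
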